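# Parasite Features by a Shear: A Short Proof of Linear Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can pass a Causal Abstraction test for a feature that it never uses. Sutter et al. (2026) explain this with a theorem: under a separation condition, a linear alignment map can link any direction that discriminates the inputs to any direction that steers the output. We give a shorter proof. The alignment map is a shear, which we never need to invert, and the argument consists of one identity and two one-line estimates. We also spell out a premise about the network's baseline behavior that the original proof uses without listing, and we show that the statement is false without it. We need no further hypothesis.

## 1 Introduction

**Causal Abstraction** compares a deep neural network (DNN) with an algorithm by asking whether the two respond alike to interventions (Beckers and Halpern, 2019; Geiger et al., 2025). The comparison is made in coordinates chosen by an alignment map, so a positive answer may reflect the map more than the network.

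Sutter et al. (2026) show that this can happen even when the map is linear. Their main theorem joins a direction that separates two classes of inputs to a direction that controls the output. When the directions are causally unrelated, they call the result a **parasite feature**. Their proof has four steps. It uses a Householder reflection to build a matrix with a prescribed first row and a prescribed first column in its inverse. It then derives a formula for the intervened state, and expands this formula once for each of two cases.

We show that the first two steps, and the algebra in the last two, can be dropped. An intervention copies one coordinate and *holds the others fixed*. If one of the fixed coordinates is

$$\text{steering activation}\;-\;\lambda\cdot\text{discriminative activation},$$

then the steering activation has to move $\lambda$ times as far as the discriminative one. The separation condition says precisely that a suitable $\lambda$ exists.

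We set up the problem in §2–§4, state the theorem in §5, and compare the two proofs in §6. The complete proof is App. A, which relies on no outside result. The other appendices are supplements: App. B shows why the baseline premise is needed, and App. C treats rotations by the same method.

## 2 Causal Abstraction

We work in the setting of Sutter et al. (2026). The **algorithm** $\mathtt A$ computes a feature $f:\mathcal X\to\{0,1\}$ and returns $g(x,f(x))$, where $g:\mathcal X\times\{0,1\}\to\mathcal Y$. Given a **base** input $x^b$ and a **source** input $x^s$, intervening on the feature produces

$$y_{\mathtt A}^{s\to b}=g\big(x^b,f(x^s)\big).$$

The **DNN** $\mathtt N$ has a hidden state $h(x)\in\mathbb R^d$ at a fixed layer, with $d\ge2$. We write $\mathtt N_x(h)$ for its output when the run on $x$ is resumed from the state $h$. This includes the case where the output depends on $h$ alone. Put $h^b=h(x^b)$ and $h^s=h(x^s)$.

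An **alignment map** is a bijection $\phi:\mathbb R^d\to\mathbb R^d$. The **source-to-base intervention** on its first coordinate gives the unique state $h^{s\to b}$ with

$$\phi(h^{s\to b})_1=\phi(h^s)_1,\qquad \phi(h^{s\to b})_k=\phi(h^b)_k\quad\text{for }k\ge2. \tag{1}$$

The resulting output is $y_{\mathtt N}^{s\to b}=\mathtt N_{x^b}(h^{s\to b})$. For a class $\mathcal V$ of alignment maps, $\mathtt A$ is a **$\mathcal V$-abstraction** of $\mathtt N$ if some $\phi\in\mathcal V$ gives $y_{\mathtt N}^{s\to b}=y_{\mathtt A}^{s\to b}$ for all $x^b,x^s\in\mathcal X$. We write $\mathcal V^{\mathtt{lin}}$ for the invertible linear maps.

## 3 Motivating Example: Two Neurons and a Shear

Take a layer with two neurons. The first, $h_1=\pm1$, records the feature and has no outgoing weights. The second, $h_2$, is zero on all inputs but changes the output when pushed far enough. Copying $h_1$ from a source, with $h_2$ held fixed, does nothing to the output.

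Now use the sheared coordinates $(h_1,\;h_2-\lambda h_1)$. We copy the same neuron, but this time $h_2-\lambda h_1$ is held fixed. With base $(-1,0)$ and source $(1,0)$, the first neuron rises by $2$, so the second must rise by $2\lambda$. For large $\lambda$, the disconnected neuron appears to control the output.

This reasoning never uses the angle between the two axes. It therefore applies unchanged to any two linearly independent directions.

## 4 Defining Discriminative and Steering Directions

Both definitions are due to Sutter et al. (2026), who write $\psi^{\mathtt{DD}}$ and $\psi^{\mathtt{SD}}$ for our $u$ and $v$. Let $\mathcal H_i=\{h(x):f(x)=i\}$ and $\mathcal H=\mathcal H_0\cup\mathcal H_1$.

**Definition 1.** A unit vector $u$ is a **discriminative direction** for $f$, with threshold $\delta_{\mathtt{disc}}>0$, if $\langle u,h\rangle>\delta_{\mathtt{disc}}$ on $\mathcal H_1$ and $\langle u,h\rangle<-\delta_{\mathtt{disc}}$ on $\mathcal H_0$.

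**Definition 2.** A unit vector $v$ is a **steering direction** for $g$, with threshold $\delta_{\mathtt{steer}}>0$, if $\mathtt N_x(h)=g(x,1)$ whenever $\langle v,h\rangle>\delta_{\mathtt{steer}}$, and $\mathtt N_x(h)=g(x,0)$ whenever $\langle v,h\rangle<-\delta_{\mathtt{steer}}$.

## 5 Sufficient Conditions for Linear Abstraction

The three assumptions are those of the original theorem.

**Assumption 1 (Steerability).** There is a steering direction $v$ for $g$, with threshold $\delta_{\mathtt{steer}}$.

**Assumption 2 (Discrimination).** There is a discriminative direction $u$ for $f$, with threshold $\delta_{\mathtt{disc}}$.

**Assumption 3 (Sufficient separation).** The quantities

$$\varepsilon_{\mathtt{gap}}=\min_{h\in\mathcal H}\big|\,|\langle v,h\rangle|-\delta_{\mathtt{steer}}\big|,\qquad
\varepsilon_{\mathtt{max}}=\max_{h\in\mathcal H}|\langle v,h\rangle|,\qquad
\varepsilon_{\mathtt{spread}}=\max_{i}\max_{h,h'\in\mathcal H_i}|\langle u,h-h'\rangle|$$

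are positive, $|\langle u,v\rangle|<1$, and

$$\frac{\varepsilon_{\mathtt{max}}+\delta_{\mathtt{steer}}}{2\,\delta_{\mathtt{disc}}}<\frac{\varepsilon_{\mathtt{gap}}}{\varepsilon_{\mathtt{spread}}}.$$

In terms of §3, any $\lambda$ above the left side carries every across-class intervention past the steering threshold. Any positive $\lambda$ below the right side keeps every within-class intervention from reaching a threshold.

The original proof rests on one more premise. Its third step takes a steering displacement below $\varepsilon_{\mathtt{gap}}$ to imply that the DNN returns the algorithm's output on the base (Sutter et al., 2026, App. B). We call this the **baseline premise**:

$$\mathtt N_x(h)=g\big(x,f(x)\big)\quad\text{whenever}\quad|\langle v,\,h-h(x)\rangle|<\varepsilon_{\mathtt{gap}}. \tag{B}$$

The original theorem has to be read with such a premise, because Assumptions 1–3 alone do not imply abstraction (App. B below). Our statement shows exactly where the premise enters.

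**Theorem 1** (Sutter et al., 2026, with (B) made explicit). *Under Assumptions 1–3, there is an invertible linear alignment map such that, for all $x^b,x^s\in\mathcal X$:*

*(i) if $f(x^s)=f(x^b)$, then $|\langle v,\,h^{s\to b}-h^b\rangle|<\varepsilon_{\mathtt{gap}}$;*

*(ii) if $f(x^s)\ne f(x^b)$, then $y_{\mathtt N}^{s\to b}=y_{\mathtt A}^{s\to b}$.*

*Hence, given (B), $\mathtt A$ is a $\mathcal V^{\mathtt{lin}}$-abstraction of $\mathtt N$.*

*Proof sketch.* Take $\lambda$ between the two ratios in Assumption 3, and copy $\langle u,h\rangle$ while holding $\langle v-\lambda u,h\rangle$ fixed. The steering activation then moves by $\lambda\langle u,h^s-h^b\rangle$, which is small within a class and large across classes. App. A gives the details. ∎

## 6 Discussion

**What the proof avoids.** The original argument starts from the direction in which the state should move,

$$w=(1-\mu\rho)\,u+\mu\,v,\qquad\rho=\langle u,v\rangle,$$

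where $\mu$ is a mixing parameter. It must then find a matrix with first row $u$ whose inverse has first column $w$. This calls for the Householder reflection, a computation of its action on $w$, and separate checks of the inverse column and of invertibility. It must also derive the rank-one update formula and carry $\rho$ through both estimates. We specify only the rows of the matrix and read the one identity we need from (1). The reflection, the inverse, the update formula, $w$ and $\rho$ never appear.

**Nothing is lost.** The two proofs reach the same intervened states. Write $t=\langle u,h^s-h^b\rangle$. In App. A, the displacement $h^{s\to b}-h^b$ is orthogonal to rows $3,\dots,d$, so it lies in $\operatorname{span}(u,v)$. It is therefore determined by its inner products with $u$ and $v$, which are $t$ and $\lambda t$. The original displacement $tw$ has the same inner products when $\lambda=\rho+\mu(1-\rho^2)$, and the original proof chooses this number from the same interval. Both proofs apply Definition 2 and (B) only at these states. So ours also covers any weaker reading of those conditions under which the original is valid, including versions phrased in terms of logits.

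**Rotation+linear maps suffice.** Let $\Phi$ be the matrix of App. A. Replace its first two rows by an orthonormal basis of $\operatorname{span}(u,v)$, and call the resulting orthogonal matrix $Q$. Then $\Phi=(L\oplus I_{d-2})\,Q$ for an invertible $2\times2$ matrix $L$. Theorem 1 thus holds for the smaller rotation+linear class from which Sutter et al. (2026) draw their experimental maps.

## 7 Relation to Prior Work

The closest work is Sutter et al. (2026), whose proof is the only earlier one we know. The theorem, the choice of $u$ as the copied coordinate, the admissible interval for $\lambda$, and the two closing bounds are theirs. Our contribution is to replace their matrix construction and displacement calculations by the fixed coordinate $v-\lambda u$. Shears themselves are standard linear algebra.

The idea of coupling two unrelated directions goes back to Makelov et al. (2023). They patch along the sum of a causally disconnected direction and an orthogonal dormant one, and the two neurons of §3 are such a pair. We use the same sum in App. C. Tanyel and Ayvaz (2026) analyze this kind of bisector at other angles, for first-order effects.

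Geiger et al. (2024) introduced the search over orthogonal alignment maps, and Grant et al. (2025) extended it to invertible linear ones. Interventions that read along one vector and write along another also appear in Ahnouch and Elaachak (2026).

Sutter et al. (2025) note that abstraction forces the DNN and the algorithm to agree on unintervened inputs. Our first example in App. B applies that observation.

## 8 Conclusion

The linear abstraction theorem for parasite features follows from a shear in one plane. The copied coordinate can be an ordinary linear probe for the feature, while the choice of the fixed coordinate sets how strongly that probe appears to steer. Assessing a linear alignment therefore requires looking at what it holds fixed as well as what it copies.

## References

M. Ahnouch and L. Elaachak. 2026. Semantic fibers and cross-Gram interference: A calculus of safety drift in overcomplete representations. arXiv:2609.14861.

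S. Beckers and J. Y. Halpern. 2019. Abstracting causal models. *AAAI*.

A. Geiger, Z. Wu, C. Potts, T. Icard, and N. D. Goodman. 2024. Finding alignments between interpretable causal variables and distributed neural representations. *CLeaR*. arXiv:2303.02536.

A. Geiger et al. 2025. Causal abstraction: A theoretical foundation for mechanistic interpretability. *JMLR* 26. arXiv:2301.04709.

S. Grant, N. D. Goodman, and J. L. McClelland. 2025. Emergent symbol-like number variables in artificial neural networks. *TMLR*. arXiv:2501.06141.

A. Makelov, G. Lange, and N. Nanda. 2023. Is this the subspace you are looking for? An interpretability illusion for subspace activation patching. arXiv:2311.17030.

D. Sutter, J. Minder, T. Hofmann, and T. Pimentel. 2025. The non-linear representation dilemma: Is causal abstraction enough for mechanistic interpretability? *NeurIPS*. arXiv:2507.08802.

D. Sutter, Q. Yao, S. Boguraev, J. Minder, A. Di Maio, T. Hofmann, K. Mahowald, and T. Pimentel. 2026. Parasite features: Causal abstraction through spurious pathways. arXiv:2611.26711.

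T. Tanyel and S. Ayvaz. 2026. Whose effect is it? How objectives inflate learned subspace interventions. arXiv:2611.05033.

## A Proof of Theorem 1

*Proof.* By Assumption 3, we can choose $\lambda$ with

$$0<\frac{\varepsilon_{\mathtt{max}}+\delta_{\mathtt{steer}}}{2\,\delta_{\mathtt{disc}}}<\lambda<\frac{\varepsilon_{\mathtt{gap}}}{\varepsilon_{\mathtt{spread}}}.$$

Since $|\langle u,v\rangle|<1$, the vectors $u$ and $v-\lambda u$ are linearly independent. Let $\Phi$ have them as its first two rows, followed by an orthonormal basis of their orthogonal complement. The rows form a basis of $\mathbb R^d$, so $\phi(h)=\Phi h$ is in $\mathcal V^{\mathtt{lin}}$.

Put $\Delta=h^{s\to b}-h^b$ and $t=\langle u,h^s-h^b\rangle$. The first two coordinates of (1) say that $\langle u,\Delta\rangle=t$ and $\langle v-\lambda u,\Delta\rangle=0$. Hence

$$\langle v,\Delta\rangle=\lambda t.$$

*(i)* If $f(x^s)=f(x^b)$, then

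$$|\langle v,\Delta\rangle|\le\lambda\,\varepsilon_{\mathtt{spread}}<\varepsilon_{\mathtt{gap}}.$$

Given (B), the output is therefore $g(x^b,f(x^b))=y_{\mathtt A}^{s\to b}$.

*(ii)* If $f(x^s)\ne f(x^b)$, let $\sigma=2f(x^s)-1\in\{\pm1\}$. Assumption 2 gives $\sigma t>2\delta_{\mathtt{disc}}$, so

$$\sigma\langle v,h^{s\to b}\rangle=\sigma\langle v,h^b\rangle+\lambda\sigma t>-\varepsilon_{\mathtt{max}}+2\lambda\,\delta_{\mathtt{disc}}>\delta_{\mathtt{steer}}.$$

By Assumption 1, the output is $g(x^b,f(x^s))=y_{\mathtt A}^{s\to b}$. ∎

## B The Role of the Baseline Premise

In both examples, $\mathcal X\subset\mathbb R^2$, $h(x)=x$, $g(x,c)=c$, and $f(x)=1$ exactly when $x_1>0$. We take $u=(1,0)$, $v=(0,1)$ and $\delta_{\mathtt{disc}}=3$. The DNN's output depends on $h$ alone.

**The premise cannot be omitted.** Let $\mathcal X=\{(\pm4,2),(\pm5,2)\}$. Let the DNN output $1$ if $h_2>0$ and $0$ otherwise, and take $\delta_{\mathtt{steer}}=1$. Assumptions 1 and 2 hold. Also $\varepsilon_{\mathtt{gap}}=\varepsilon_{\mathtt{spread}}=1$ and $\varepsilon_{\mathtt{max}}=2$, so Assumption 3 reads $\tfrac12<1$.

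Take $x^s=x^b=(-4,2)$. Under every alignment map, the intervention leaves the state unchanged. The DNN returns $1$ and the algorithm returns $0$, so no alignment map gives an abstraction.

**Agreement on unintervened inputs cannot replace it.** Let $T=\{(4,0),(5,0),(4,1)\}$, $\mathcal X=T\cup(-T)$ and $S=T\cup\{h:h_2\ge2\}$. Let the DNN compute the piecewise linear function $\max\{0,\,1-\operatorname{dist}_{\ell_1}(h,S)\}$. This equals $1$ exactly on $S$, and it vanishes on $-T$ and wherever $h_2<-2$. So the DNN agrees with $\mathtt A$ on $\mathcal X$, and Assumptions 1 and 2 hold with $\delta_{\mathtt{steer}}=2$. All three $\varepsilon$'s equal $1$, so Assumption 3 again reads $\tfrac12<1$.

Suppose an invertible matrix $\Phi$ gives an abstraction, and let $P=\Phi^{-1}\operatorname{diag}(1,0)\,\Phi$. For distinct $p,q\in T$, the two interventions between them produce $p+P(q-p)$ and $q-P(q-p)$. Both states must lie in $S$. Their second coordinates are then nonnegative and sum to $p_2+q_2\le1$, so both states lie in $T$.

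The two states sum to $p+q$, and the six sums of unordered pairs from $T$ (repetition allowed) are distinct. Hence $P(q-p)$ is $0$ or $q-p$. Every side of the triangle $T$ is thus parallel to one of the two lines $\ker P$ and $\operatorname{im}P$. This is impossible, since the sides have three different directions.

## C The Same Argument for Rotation Alignment Maps

Define $\varepsilon^{\mathtt{SD}}_{\mathtt{spread}}$ like $\varepsilon_{\mathtt{spread}}$, with $v$ in place of $u$.

**Theorem 2** (Sutter et al., 2026, App. C, with (B) made explicit). *Suppose that Assumptions 1 and 2 hold, that $\delta_{\mathtt{disc}}>\varepsilon_{\mathtt{max}}+\delta_{\mathtt{steer}}$, and that $\varepsilon_{\mathtt{spread}}+\varepsilon^{\mathtt{SD}}_{\mathtt{spread}}<2\varepsilon_{\mathtt{gap}}$. Then the conclusions of Theorem 1 hold with an orthogonal alignment map.*

*Proof.* On $\mathcal H$ we have $|\langle u,h\rangle|>\delta_{\mathtt{disc}}>\varepsilon_{\mathtt{max}}\ge|\langle v,h\rangle|$, so $u\ne\pm v$. As $u$ and $v$ are unit vectors, $v+u$ and $v-u$ are nonzero and orthogonal. Normalize them and use them as the first two rows of an orthogonal matrix.

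With $\Delta$, $t$ and $\sigma$ as in App. A, (1) gives $\langle v+u,\Delta\rangle=\langle v+u,h^s-h^b\rangle$ and $\langle v-u,\Delta\rangle=0$. Adding these yields

$$2\langle v,\Delta\rangle=t+\langle v,h^s-h^b\rangle.$$

Within a class, the right side has absolute value at most $\varepsilon_{\mathtt{spread}}+\varepsilon^{\mathtt{SD}}_{\mathtt{spread}}<2\varepsilon_{\mathtt{gap}}$, which proves (i). Across classes,

$$\sigma\langle v,h^{s\to b}\rangle=\tfrac12\sigma t+\tfrac12\sigma\langle v,h^s+h^b\rangle>\delta_{\mathtt{disc}}-\varepsilon_{\mathtt{max}}>\delta_{\mathtt{steer}},$$

and Assumption 1 gives (ii). Given (B), abstraction follows as before. ∎

The original proof of Theorem 2 copies the coordinate along $u-v$. With a class-1 source and a class-0 base, that choice lands below $-\delta_{\mathtt{steer}}$, where Definition 2 gives the class-0 output. Copying along $u+v$ corrects the sign.
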